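\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Rnn}{{\mathbb R}_{\ge 0}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\bfone}{\mathbf 1}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\id}{\mathrm{id}}
\def\QED{\mbox{\rule[0pt]{1.3ex}{1.3ex}}}
\newenvironment{proof}{{\quad\it Proof:\,}}{\hfill\QED\par}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{Dissipative Bistable Irreducible Cooperative Flows Are Determined by Their Separatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how much of a monotone system is determined by the motion on its basin boundaries. We consider complete $C^1$ vector fields on $\R^n$ that are cooperative and irreducible, have a compact global attractor, and have finitely many asymptotically stable fixed points whose basins have dense union. No hyperbolicity is assumed. We show that two such systems with two stable fixed points are topologically conjugate on all of $\R^n$ if and only if their restrictions to the separatrices are conjugate. The conjugacy can be chosen to respect isostables, and we obtain a global normal form. With more stable fixed points, provided that no three basins share a boundary point, a complete invariant is the list of separatrix flows with their relative orientations. Without this proviso we still reconstruct the global attractor, as the Hasse diagram of an order on the stable fixed points and the boundary points with bounded orbits. The proofs use a Perron--Frobenius theorem for the Koopman operator, in which isostables are classes of trajectories that never become ordered. Examples show that the orientations matter, and that irreducibility cannot be weakened to strong monotonicity.
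\end{abstract}

\section{Introduction}
Switches in biology and ecology are often modeled by \emph{monotone} systems, whose flows preserve a partial order. Under irreducibility, almost every bounded trajectory of such a system approaches the set of fixed points~\cite{hirsch85,smith}. The basins of stable fixed points are separated by unordered Lipschitz hypersurfaces, called \emph{separatrices}~\cite{takac,jlz}, whose smoothness is studied in~\cite{benaim}. The motion on these hypersurfaces need not be simple. Smale~\cite{smale} showed that arbitrary dynamics in dimension $n-1$ can occur on an invariant hyperplane, and Enciso~\cite{enciso} did the same for systems in which every other trajectory converges to one of two stable states. Their examples have a special form: a scalar equation drives the motion across a family of parallel hyperplanes.

Inside a basin, the Koopman operator supplies a similar family. The level sets of its dominant eigenfunction, the \emph{isostables}~\cite{mmm}, are carried into one another by the flow. Sootla and Mauroy~\cite{sm} showed that this eigenfunction is increasing for monotone systems. They treated the boundary of the basin as the isostable at level infinity, and found that it shares the order properties of the finite ones. This suggests a question that does not seem to have been asked. \emph{Does the motion on the last isostable determine the whole system?} In other words, is every bistable monotone system an example of the Smale--Enciso type, written in other coordinates?

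We answer this question for complete $C^1$ cooperative irreducible systems on $\R^n$ that have a compact global attractor and finitely many stable fixed points, with basins of dense union. In the bistable case the answer is yes. Every conjugacy between two separatrices extends to $\R^n$, and the extension can be chosen to map isostables to isostables (Theorem~\ref{thm:class}). Each system is conjugate to an explicit normal form built from its separatrix flow and a scalar equation (Corollary~\ref{cor:nf}). Both results extend to any number of stable states, as long as no three basins share a boundary point. From three stable states on there is one further invariant, the relative orientation of the separatrices.

Two results of independent interest lead to this. The first constructs isostables from the order alone, at any asymptotically stable fixed point, and lists all increasing Koopman eigenfunctions with nonzero real eigenvalue (Theorem~\ref{thm:iso}). The second describes the global attractor, whether or not three basins meet. We order two of its points if their trajectories are ordered for all time. The attractor is then the Hasse diagram of this order, restricted to the stable fixed points and the basin boundaries (Theorem~\ref{thm:hasse}).

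The closest normal forms that we know cover a single basin, or the set attracted to a single invariant manifold. The flow on the basin of an asymptotically stable fixed point is conjugate to $\dot y=-y$, even without hyperbolicity~\cite{ks}, whereas linearization across several basins is obstructed~\cite{los}. A normally hyperbolic manifold has a product neighborhood~\cite{ps,pt}, and for inflowing normally attracting manifolds this structure extends to the whole stable manifold~\cite{ekr}. Applied to a separatrix in reverse time, results of this kind do not reach the stable fixed points. Moreover, our separatrices need not be normally hyperbolic. Within monotone systems theory, Hirsch~\cite{hirsch82} related compact limit sets to Lipschitz flows in dimension $n-1$, and Matano~\cite{matano} and Dancer and Hess~\cite{dh} found monotone orbits connecting adjacent ordered fixed points. Theorem~\ref{thm:hasse} gives connections, together with uniqueness, for adjacent bounded orbits of any kind. The uniqueness theorems for Koopman eigenfunctions in~\cite{kr} assume hyperbolicity and a differentiable eigenfunction, and Theorem~\ref{thm:iso} needs neither. The link between the dominant direction and the eventual ordering of trajectories appears in~\cite{polacik,mier,sm2}.

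Section~\ref{s:prel} fixes the assumptions and the results that we quote. Section~\ref{s:pairs} compares ordered and unordered pairs of trajectories. Section~\ref{s:geom} proves the three theorems. Examples are given in Section~\ref{s:ex}, and Section~\ref{s:conc} concludes.

\section{Preliminaries}\label{s:prel}
We consider systems $\dot x=f(x)$ on $\R^n$, $n\ge2$, with flow $\phi_t$ and Jacobian matrix $J(x)$. Primes refer to a second system, and $|\cdot|$ is the $\ell^1$ norm. A \emph{conjugacy} is a homeomorphism $H$ with $H\circ\phi_t=\phi'_t\circ H$ for all $t$. A \emph{global attractor} is a compact invariant set that attracts every bounded set. If it exists, it consists of the points with bounded backward orbit. By a \emph{stable} fixed point we always mean an asymptotically stable one.

\emph{Partial Orders and Monotone Systems.} We write $x\preceq y$ if $y-x\in\Rnn^n$, $x\prec y$ if also $x\ne y$, and $x\ll y$ if all entries of $y-x$ are positive. We write $x\parallel y$ if neither $x\ll y$ nor $y\ll x$. A function $h$ is \emph{increasing} if $x\preceq y$ implies $h(x)\le h(y)$. Our assumptions are the following.
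\begin{enumerate}
\item[A1.] $f$ is $C^1$, solutions exist for all $t\in\R$, and every $J(x)$ is irreducible with nonnegative off-diagonal entries.
\item[A2.] The flow has a global attractor $\cA$.
\item[A3.] The set $E$ of stable fixed points is finite, and the union of their basins is dense.
\item[A4.] No point lies on the boundaries of three basins.
\end{enumerate}
The system is \emph{bistable} if A3 holds and $E$ has two points. In that case A4 is void. By generic convergence~\cite{hirsch85}, A3 follows from A1--A2 when all fixed points are hyperbolic.

Assumption A1 is in force throughout Sections~\ref{s:prel}--\ref{s:geom}. It implies that $D\phi_t(x)$ has positive entries for $t>0$, so the flow is \emph{strongly monotone}: $x\prec y$ gives $\phi_tx\ll\phi_ty$ for $t>0$~\cite[Ch.~4]{smith}.

\emph{Basins of Attraction.} Let $P$ be the orthogonal projection onto $V=\bfone^\perp$. We write $x=u+\eta\bfone$ with $u=Px$, and call lines parallel to $\bfone$ \emph{vertical}. The basin $\cB$ of a stable fixed point $x^*$ is open and invariant. It is also order-convex, since a trajectory between two trajectories converging to $x^*$ converges to $x^*$. Put
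\begin{align*}
a(u)&=\inf\{\eta : u+\eta\bfone\in\cB+\Rnn^n\},\\
b(u)&=\sup\{\eta : u+\eta\bfone\in\cB-\Rnn^n\}.
\end{align*}
Each of these functions is either identically infinite or $1$-Lipschitz for the maximum norm, and $\cB=\{a(u)<\eta<b(u)\}$. Let $U=P\cB=\{a<b\}$.

\begin{defn}
The \emph{upper boundary} $\partial_+\cB$ and the \emph{lower boundary} $\partial_-\cB$ are the graphs of $b$ and $a$ over $U$ (empty if the function is infinite). The rest of $\partial\cB$ is the \emph{rim}. We put $\hat\cB=\cB\cup\partial_+\cB\cup\partial_-\cB$. \hfill$\diamond$
\end{defn}

The rim is the common graph of $a$ and $b$ over $\partial U$, so it is empty exactly when $U=V$. The following facts are immediate. A point of $\partial\cB$ lies in $\partial_+\cB$ exactly when it is above some point of $\cB$, and in $\partial_-\cB$ exactly when it is below one. A finite graph of $a$ or $b$ contains no pair $x\ll y$. Finally,
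\begin{equation}\label{eq:between}
p,q\in\cl\,\cB,\quad p\ll y\ll q\quad\Longrightarrow\quad y\in\cB .
\end{equation}

\emph{Quoted Results.} Besides the Perron--Frobenius theorem and invariance of domain, we use three results.

(Q1) A matrix with entries in $[\mu,\ell\mu]$, $\mu>0$, maps the open orthant to a set of diameter at most $2\log\ell$ in Hilbert's projective metric. It contracts this metric by a factor of at most $(\ell-1)/(\ell+1)$~\cite{birkhoff}.

(Q2) If a complete locally Lipschitz vector field $F$ on $V$ has a global attractor $X$, there is a smooth proper function $L\ge0$ that vanishes exactly on $X$ and satisfies $\nabla L\cdot F<0$ off $X$~\cite{wilson,lsw}.

(Q3) Every orientation-preserving homeomorphism of a Euclidean space is a finite composition of homeomorphisms, each equal to the identity on some open ball. This is the stable homeomorphism theorem; see~\cite{bg} for dimensions up to three, \cite{quinn} for dimension four and~\cite{kirby} for higher dimensions.

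\section{Ordered and Unordered Pairs of Trajectories}\label{s:pairs}
Our main estimate says that nearby trajectories that stay unordered approach each other faster than ordered ones. It is a finite-difference form of the exponential separation of positive matrix products~\cite{birkhoff,ruelle}.

\begin{prop}\label{prop:dom}
Let $C$ be a compact convex set with bounded forward orbit. There exist $T,\delta>0$ with the following property. If $x,y,p,q\in C$ are within $\delta$ of each other, $p\prec q$ and $\phi_Tx\parallel\phi_Ty$, then
\[
\frac{|\phi_Tx-\phi_Ty|}{|\phi_Tp-\phi_Tq|}\le\frac12\,\frac{|x-y|}{|p-q|}.
\]
\end{prop}
\begin{proof}
On the forward orbit of $C$, the entries of $D\phi_1$ lie in some interval $[\mu,\ell\mu]$ with $\mu>0$. For an integer $T\geq 1$ and $x\in C$, the matrix $M=D\phi_T(x)$ is a product of $T$ such matrices. Put $\alpha_i=M_{i1}$ and $\beta_j=M_{1j}/M_{11}$. The rightmost factor gives $\beta_j\in[1/\ell,\ell]$. By (Q1), $M_{ij}/(\alpha_i\beta_j)\to1$ as $T\to\infty$, uniformly in $x$.

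Choose $\varepsilon\in(0,1)$ with $2\varepsilon\ell^2/(1-\varepsilon)\le1/2$. Then choose $T$, and by uniform continuity $\delta$, independently of $x$, so that
\[
|D\phi_T(z)_{ij}-\alpha_i\beta_j|\le\varepsilon\alpha_i\beta_j
\quad\text{for } z\in C,\ |z-x|\le\delta .
\]
Integration along the segment from $y$ to $x$ gives
\[
(\phi_Tx-\phi_Ty)_i=\alpha_i\bigl(\beta^\top(x-y)+r_i\bigr),\quad |r_i|\le\varepsilon\ell|x-y| .
\]
These numbers are neither all positive nor all negative, so $|\beta^\top(x-y)|\le\varepsilon\ell|x-y|$. Hence $|\phi_Tx-\phi_Ty|\le2\varepsilon\ell|\alpha||x-y|$. Integration from $p$ to $q$ gives $|\phi_Tq-\phi_Tp|\ge(1-\varepsilon)|\alpha||q-p|/\ell$, and the claim follows.
\end{proof}

In forward time this estimate will produce the isostables. In backward time it produces a transverse family of curves, for which we need a second order.

\begin{defn}
Assume A2. For $x,y\in\cA$ we write $x\sqsubseteq y$ if $\phi_tx\preceq\phi_ty$ for all $t\in\R$, and $x\sqsubset y$ if also $x\ne y$. Two points are \emph{comparable} if one of them is $\sqsubseteq$ the other, and a \emph{chain} is a set of pairwise comparable points. An \emph{increasing arc} is a compact connected chain with more than one point. Two points are \emph{backward asymptotic} if $|\phi_tx-\phi_ty|\to0$ as $t\to-\infty$. \hfill$\diamond$
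\end{defn}

The order $\sqsubseteq$ is closed and invariant, and $x\sqsubset y$ implies $x\ll y$. The map $x\mapsto\bfone^\top x$ takes an increasing arc homeomorphically onto an interval. If $\phi_tx$ and $\phi_ty$ are ordered by $\preceq$ along a sequence $t\to-\infty$, then $x$ and $y$ are comparable.

\begin{prop}\label{prop:three}
Assume A1--A2. Let $x,y,z\in\cA$ be pairwise backward asymptotic, with $z$ comparable to both $x$ and $y$. Then $x$ and $y$ are comparable.
\end{prop}
\begin{proof}
Suppose not. Then the three points are distinct. Apply Proposition~\ref{prop:dom} to a ball containing $\cA$. For all $t$ below some $t_0$, the three trajectories are within $\delta$ of each other and $\phi_tx\parallel\phi_ty$. Hence the ratios
\[
r_x(t)=\frac{|\phi_tx-\phi_tz|}{|\phi_tx-\phi_ty|},\qquad
r_y(t)=\frac{|\phi_ty-\phi_tz|}{|\phi_tx-\phi_ty|}
\]
both satisfy $r(t-T)\le r(t)/2$ for $t\le t_0$. This contradicts the triangle inequality $r_x+r_y\ge1$.
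\end{proof}

\begin{prop}\label{prop:arc}
Assume A1--A2. If $x\sqsubset y$, there is an increasing arc with least point $x$ and greatest point $y$.
\end{prop}
\begin{proof}
Let $\Gamma_i$ be the image under $\phi_i$ of the straight segment from $\phi_{-i}x$ to $\phi_{-i}y$. For $t\ge-i$, the set $\phi_t\Gamma_i$ is totally ordered by $\preceq$ and lies between $\phi_tx$ and $\phi_ty$. A subsequence of the $\Gamma_i$ converges in the Hausdorff metric to a compact connected set $\Gamma\ni x,y$, which has these properties for every $t$. Its points have bounded orbits, so $\Gamma\subseteq\cA$.
\end{proof}

\section{Global Structure of Monotone Systems}\label{s:geom}
\subsection{Increasing Eigenfunctions and Isostables}
We start with one basin. The fixed point may be degenerate, so the eigenvalue $-1$ below is only a normalization.

\begin{thm}\label{thm:iso}
Assume A1, and let $\cB$ be the basin of a stable fixed point $x^*$.

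(i) There is a continuous function $s:\cB\to\R$ with $s\circ\phi_t=e^{-t}s$, such that $s(x)<s(y)$ if and only if $\phi_tx\ll\phi_ty$ for some $t$.

(ii) Let $h:\cB\to\R$ be increasing and not identically zero, with $h\circ\phi_t=e^{\lambda t}h$ for a real $\lambda\ne0$. No regularity of $h$ is assumed. Then $\lambda<0$ and, for some $c_\pm\ge0$,
\[
h=c_+\max(s,0)^{|\lambda|}-c_-\max(-s,0)^{|\lambda|}.
\]

(iii) On every vertical line that meets $\cB$, the function $s$ is an increasing bijection from the part in $\cB$ onto $\R$. With the values $\pm\infty$ on $\partial_\pm\cB$, it is continuous on $\hat\cB$. Every level set of $s$ in $\cB$ accumulates at every point of the rim.
\end{thm}
\begin{proof}
(i) For $x,y\in\cB$ write $x\lhd y$ if $\phi_tx\ll\phi_ty$ for some, and hence all large, $t$. This relation is open, irreflexive, transitive and invariant, and it contains $\prec$. Write $x\sim y$ if neither $x\lhd y$ nor $y\lhd x$.

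Let $p\lhd q$ and $x\sim y$. Proposition~\ref{prop:dom}, applied to a small ball around $x^*$, gives
\[
|\phi_{iT}x-\phi_{iT}y|=o\bigl(|\phi_{iT}q-\phi_{iT}p|\bigr)\quad\text{as } i\to\infty .
\]
Since $D\phi_1$ has positive entries on that ball, there is also $c>0$ with $\phi_tq-\phi_tp\succeq c\,|\phi_tq-\phi_tp|\,\bfone$ for large $t$. Therefore $p\lhd q\sim y$ implies $p\lhd y$, and $x\sim p\lhd q$ implies $x\lhd q$. It follows that $\sim$ is an equivalence relation and that $\lhd$ totally orders its classes.

If $x^*\lhd x$ and $\tau>0$, then $\phi_\tau x\lhd x$. Otherwise the classes of $\phi_{i\tau}x$ would be nondecreasing in $i$, whereas $\phi_{i\tau}x\to x^*$ and openness give $\phi_{i\tau}x\lhd x$ for large $i$.

Fix $x_-\ll x^*\ll x_+$ in $\cB$, and let $x^*\lhd x$. The sets $\{\tau:\phi_\tau x_+\lhd x\}$ and $\{\tau:x\lhd\phi_\tau x_+\}$ are open and disjoint. The first contains all large $\tau$, and the second contains all large negative $\tau$ because $\phi_{-\tau}x\to x^*$. So $x\sim\phi_\tau x_+$ for some $\tau$, which is unique by the previous paragraph. Put $s(x)=e^{-\tau}$. Symmetrically, put $s(x)=-e^{-\tau}$ if $x\sim\phi_\tau x_-$, and put $s(x)=0$ if $x\sim x^*$. Then $s\circ\phi_t=e^{-t}s$, and $s(x)<s(y)$ exactly when $x\lhd y$. Since $s$ is onto $\R$ and $\lhd$ is open, $s$ is continuous.

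(ii) The relation $x\lhd y$ implies $h(x)\le h(y)$. Since $h(x^*)=0$, the numbers $c_\pm=\pm h(x_\pm)$ are nonnegative. If $s(x)=e^{-\tau}$, then $\phi_{\tau+\varepsilon}x_+\lhd x\lhd\phi_{\tau-\varepsilon}x_+$ for all $\varepsilon>0$, so $h(x)=c_+e^{\lambda\tau}$. Likewise $h(x)=-c_-e^{\lambda\tau}$ if $s(x)=-e^{-\tau}$. If $s(x)=0$, then $-c_-e^{\lambda\tau}\le h(x)\le c_+e^{\lambda\tau}$ for all $\tau$, so $h(x)=0$. If $\lambda>0$, the relations $\phi_1x_+\lhd x_+$ and $x_-\lhd\phi_1x_-$ force $c_\pm=0$, which is excluded.

(iii) By (i), $s$ is strictly increasing along vertical lines. Let $\Gamma$ be the part in $\cB$ of the upward vertical ray from $x\in\cB$. It is connected, closed in $\cB$ and noncompact, and so is $\phi_t\Gamma$. Let $C\subset\cB$ be a closed ball around $x^*$. For large $t$, the set $\phi_t\Gamma$ meets $\partial C$ at a point $y_t\succeq\phi_tx$. Every limit point $y$ of $y_t$ satisfies $y\succ x^*$, so $s(y)>0$. Hence $s(\phi_{-t}y_t)=e^ts(y_t)\to\infty$, and $s$ is unbounded on $\Gamma$. The downward ray is symmetric.

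Given $z\in\partial_+\cB$, we can thus find $y\ll z$ in $\cB$ with $s(y)$ as large as we like. All points of $\hat\cB$ near $z$ lie above $y$, which proves continuity at $z$. The same holds on $\partial_-\cB$. Finally, each level set is a graph over $U$ between the graphs of $a$ and $b$, and these meet on the rim.
\end{proof}

We call the level sets of $s$ \emph{isostables}. Suppose that $f$ is $C^2$ and $x^*$ is hyperbolic, as in~\cite{sm}. The dominant eigenfunction is then strictly increasing, so by (ii) it has the same level sets as $s$.

\begin{cor}\label{cor:bd}
The upper boundary, the lower boundary and the rim are invariant. If $p\prec q$ both lie in $\partial\cB$, then $p\in\partial_-\cB$ and $q\in\partial_+\cB$.
\end{cor}
\begin{proof}
By Theorem~\ref{thm:iso}(iii), the three sets are distinguished by the limiting behavior of $s$, which the flow preserves. The invariant set $\partial\cB\setminus\partial_-\cB$ lies in the graph of $b$, so it contains no pair $p\ll q$. By strong monotonicity it contains no pair $p\prec q$. The same holds for $\partial\cB\setminus\partial_+\cB$. Finally, $p\in\partial_+\cB$ and $q\in\partial_-\cB$ would put $p$ between two points of $\cB$, which is impossible.
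\end{proof}

\subsection{Geometry of the Global Attractor}
Assume now A1--A3, and fix a function $s$ on each basin. The complement $\Sigma$ of the union of the basins is the union of their boundaries. Consider the compact invariant set
\[
Z=E\cup(\Sigma\cap\cA).
\]
An \emph{edge} is an increasing arc whose two ends, and no other points, lie in $Z$. For $p,q\in Z$, we say that $q$ \emph{covers} $p$ if $p\sqsubset q$ and no point of $Z$ lies strictly between them in this order.

\begin{thm}\label{thm:hasse}
Assume A1--A3.

(i) Every point of $\cA\setminus Z$ lies on exactly one edge. Every point of $Z\setminus E$ is the lower end of exactly one edge and the upper end of exactly one edge.

(ii) There is an edge from $p$ up to $q$ if and only if $q$ covers $p$. It is unique, and equals $\{y\in\cA:p\sqsubseteq y\sqsubseteq q\}$. Its interior lies in one basin, and $s$ maps it bijectively onto $(0,\infty)$ if $p\in E$, onto $(-\infty,0)$ if $q\in E$, and onto $\R$ otherwise. The last case occurs only if the basin has a nonempty rim.

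(iii) Let a second system satisfy A1--A3. Every conjugacy $H:Z\to Z'$ that is an isomorphism for $\sqsubseteq$ and maps $E$ onto $E'$ extends to a conjugacy $\cA\to\cA'$ that is an isomorphism for $\sqsubseteq$.
\end{thm}
\begin{proof}
\emph{Existence of edges.} By A3, some point $w\gg\cA$ lies in a basin. Since $\cA$ is invariant, $\phi_tw\succeq\cA$ for $t\ge0$. So the limit of $\phi_tw$ is a greatest element of $(\cA,\sqsubseteq)$, and it belongs to $E$. Similarly there is a least element, also in $E$. If they coincide there is nothing to prove. Otherwise, by Proposition~\ref{prop:arc}, every point of $\cA$ lies on an increasing arc between them. By Corollary~\ref{cor:bd}, an increasing arc meets $Z$ in finitely many points. Hence an increasing arc with ends in $Z$ is a concatenation of edges. This proves the existence statements in (i).

\emph{Shape of an edge.} Let $\Gamma$ be an edge from $p$ to $q$. Its interior is connected and avoids $\Sigma$, so it lies in the basin $\cB$ of some $x^*$. Then $p\in\partial_-\cB\cup\{x^*\}$ and $q\in\partial_+\cB\cup\{x^*\}$, and Theorem~\ref{thm:iso} gives the range of $s$.

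We claim that the points of $\Gamma\setminus E$ are pairwise backward asymptotic. For an interior point $y$, the $\alpha$-limit set $\alpha(y)$ lies in $\partial\cB$. Indeed, if it met $\cB$ it would contain $x^*$, and stability would give $y=x^*$.

Suppose that $p=x^*$. Any limit $(\bar y,\bar q)$ of $(\phi_ty,\phi_tq)$ as $t\to-\infty$ has $x^*\preceq\bar y\preceq\bar q$, with $\bar y,\bar q\in\partial\cB$. Thus $\bar y\in\partial_+\cB$, and $\bar y=\bar q$ by Corollary~\ref{cor:bd}. The case $q=x^*$ is symmetric.

In the remaining case, take $y\in\Gamma$ with $s(y)=0$. Then $s$ vanishes along the orbit of $y$, so $\alpha(y)$ lies in the rim by Theorem~\ref{thm:iso}(iii). In particular the rim is nonempty. Any limit $(\bar p,\bar y,\bar q)$ of $(\phi_tp,\phi_ty,\phi_tq)$ has $\bar p\preceq\bar y\preceq\bar q$ in $\partial\cB$, and Corollary~\ref{cor:bd} gives $\bar p=\bar y=\bar q$. So $p$, $q$ and all points between them are backward asymptotic. The claim is proved.

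\emph{Uniqueness.} Let two edges $\Gamma_1,\Gamma_2$ share a point $z\notin E$. By the claim and Proposition~\ref{prop:three}, $(\Gamma_1\cup\Gamma_2)\setminus E$ is a chain. Its closure $\Gamma_1\cup\Gamma_2$ is therefore an increasing arc. The edges within this arc are the pieces between consecutive points of $Z$. So either $\Gamma_1=\Gamma_2$, or one edge ends at $z$ and the other starts there. This completes (i).

If $q$ covers $p$, the arc of Proposition~\ref{prop:arc} is an edge. Conversely, let $\Gamma$ be an edge from $p$ to $q$. One of its ends, say $p$, is not in $E$. Given $p\sqsubseteq y\sqsubseteq q$, take an increasing arc from $p$ through $y$ to $q$. Its first edge is $\Gamma$ by (i), so the arc equals $\Gamma$ and $y\in\Gamma$. This completes (ii).

\emph{Extension.} The map $H$ preserves covers and membership of $E$. By (ii), we may extend it to a bijection $\cA\to\cA'$ by sending the edge from $p$ to $q$ to the edge from $Hp$ to $Hq$, with $s'\circ H=s$. The extension commutes with the flows. It is an order isomorphism by Proposition~\ref{prop:arc}, because increasing arcs run along edges.

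By compactness it remains to show that $y_i\to y$ and $Hy_i\to y'$ imply $y'=Hy$. As $H$ is continuous on $Z$, we may assume that $y_i$ is interior to an edge from $p_i$ to $q_i$. Passing to a subsequence, let $y_i\in\cB$ and $Hy_i\in\cB'$ for fixed basins, and let $p_i\to p$ and $q_i\to q$. Put $Q=\{w\in\cA:p\sqsubseteq w\sqsubseteq q\}$. Then $y\in Q$ and $y'\in H(Q)$, which settles the case $p=q$.

If $p\ne q$, then $Q\setminus\{p,q\}\subset\cB$ by~\eqref{eq:between}. So $Q\cap Z\subseteq\{p,x^*,q\}$, and by (ii) the set $Q$ is one edge or two consecutive edges, with interiors in $\cB$. Likewise $H(Q)$ consists of the corresponding edges, with interiors in $\cB'$. Use the functions $s$ on $\hat\cB$ and $s'$ on $\hat\cB'$. Then $s'\circ H=s$ on $Q$, and $s'$ is injective on $H(Q)$. By continuity,
\[
s'(y')=\lim s'(Hy_i)=\lim s(y_i)=s(y)=s'(Hy),
\]
and hence $y'=Hy$.
\end{proof}

Thus $\cA$ is the Hasse diagram of $(Z,\sqsubseteq)$, and this diagram branches only at stable fixed points. The rest of $\cA$ is partitioned into ordered curves that run from one stable state to another and are permuted by the flow.

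\subsection{Gluing the Isostables of Different Basins}
We next determine when the functions $s$ fit together.

\begin{prop}\label{prop:layers}
Assume A1--A3, and let $k=|E|$. The following are equivalent.

(i) Assumption A4 holds.

(ii) Every basin has an empty rim.

(iii) The basins can be numbered so that $\cB_j=\{\sigma_{j-1}(u)<\eta<\sigma_j(u)\}$, where $\sigma_0=-\infty$, $\sigma_k=+\infty$, and $\sigma_1<\dots<\sigma_{k-1}$ are Lipschitz functions on $V$.

(iv) Some continuous function $\xi:\R^n\to\R$ is a strictly increasing function of $s$ on each basin.
\end{prop}
\begin{proof}
Let $z$ lie on the rim of $\cB$. The cones $\{y\gg z\}$ and $\{y\ll z\}$ miss $\cB$. By A3, each of them contains points of some other basin that accumulate at $z$. These two basins differ, since otherwise order-convexity would put $z$ inside a basin. So (i) implies (ii).

Under (ii), each basin is the region between two graphs over all of $V$. As $V$ is connected, these disjoint regions are stacked in the same order over every $u$. Density then gives (iii). Clearly (iii) implies (i), and (iv) implies (ii) by the last statement of Theorem~\ref{thm:iso}.

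Assume (iii). Let $g(\xi)=-\sin2\pi\xi$ on $[1,k]$, with $g(\xi)=1-\xi$ for $\xi<1$ and $g(\xi)=k-\xi$ for $\xi>k$. The flow $\gamma_t$ of $g$ has attracting fixed points $1,\dots,k$, separated by repelling ones at the half-integers. Let $I_j$ be the basin of $j$, and choose an increasing conjugacy $\zeta_j:\R\to I_j$ from $e^{-t}$ to $\gamma_t$. Put $\xi=\zeta_j\circ s$ on $\cB_j$, and $\xi=j+\frac12$ on the graph of $\sigma_j$. By Theorem~\ref{thm:iso}(iii), this function is continuous.
\end{proof}

From now on we assume A1--A4 and keep the notation of this proof. Let $x_j^*$ be the stable fixed point in $\cB_j$, and let $\Sigma_j$ be the graph of $\sigma_j$. We have $\xi\circ\phi_t=\gamma_t\circ\xi$. The map $x\mapsto(Px,\xi(x))$ is a continuous bijection onto $V\times\R$, hence a homeomorphism, and we use it as a coordinate system. Each fiber $\{\xi=\text{const}\}$ contains no pair $x\ll y$, so it is a Lipschitz graph over $V$.

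The flow on $\Sigma_j$ projects to the flow $\psi^j$ of the locally Lipschitz vector field
\[
F_j(u)=Pf(u+\sigma_j(u)\bfone)
\]
on $V$. We call $\psi^j$ the $j$th \emph{separatrix flow}. Its global attractor is $X_j=P(\Sigma_j\cap\cA)$.

\begin{defn}\label{def:layered}
Consider a flow on $V\times\R$ whose second coordinate evolves by $\gamma$. Suppose that its restrictions $\psi^j$ to the fibers over $j+\frac12$, $1\le j<k$, have global attractors $X_j$. A \emph{trivialization} over an invariant interval $I$ is a conjugacy $(u,\xi)\mapsto(\Theta_\xi(u),\xi)$ from the flow on $V\times I$ to a product flow, with every $\Theta_\xi$ orientation-preserving. The flow is \emph{layered} if it has

(S) a trivialization $\Lambda^j$ over each $I_j$ to $e^{-t}\times\gamma_t$;

(R) a trivialization $\Theta^j$ over each $(j,j+1)$, $1\le j<k$, to $\psi^j_t\times\gamma_t$, with $\Theta^j_{j+1/2}=\id$. \hfill$\diamond$
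\end{defn}

\begin{prop}\label{prop:layered}
Under A1--A4, the flow $\phi$ is layered in the coordinates $(Px,\xi(x))$.
\end{prop}

For (S) we adapt the cross-section argument of~\cite{ks} so that it preserves isostables. For (R) we use tubular families in the manner of Palis and Smale~\cite{palis}, with Theorem~\ref{thm:hasse} in place of normal hyperbolicity.

\begin{proof}
\emph{Property (S).} Translate $x_j^*$ to the origin. By the Perron--Frobenius theorem, $J=J(0)$ has a simple real eigenvalue $\lambda_1$, with positive left and right eigenvectors $w_1$ and $v_1$, and all other eigenvalues have smaller real part. Stability gives $\lambda_1\le0$, so $J$ is Hurwitz on $w_1^\perp$.

The zero isostable of $\cB_j$ is the graph of a Lipschitz function $\sigma$. Let $x_i\to0$ on this graph, with $x_i/|x_i|\to v$. Since $\phi_tx_i\parallel0$, we get $e^{tJ}v\parallel0$ for all $t$, which forces $w_1^\top v=0$. So the graph is tangent to $w_1^\perp$ at the origin, and
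\[
Pf(u+\sigma(u)\bfone)=Mu+o(|u|),
\]
where $M$ is similar to the restriction of $J$ to $w_1^\perp$.

Let $L$ be a quadratic Lyapunov function for $M$. Choose $c>0$ small and then $\varepsilon>0$ small. Then $L(Px)$ has negative derivative along the flow wherever $L(Px)=c$ and $|s(x)|\le\varepsilon$. In the coordinates $(Px,s(x))$ on $\cB_j$, consider
\[
N=\{L\le c\}\times[-\varepsilon,\varepsilon].
\]
Both $\phi_t$ and multiplication by $e^{-t}$ map $N$ into its interior for $t>0$. For both flows the origin is globally asymptotically stable, so every other orbit crosses $\partial N$ exactly once, at a time that depends continuously on the initial point.

Put $\Lambda(\phi_tx)=e^{-t}x$ for $x\in\partial N$, and $\Lambda(0)=0$. The sets $\phi_tN$ and $e^{-t}N$ form neighborhood bases at the origin, so $\Lambda$ is a conjugacy. It preserves $s$. Its fiber maps depend continuously on $s$, and the one at $s=\varepsilon$ is the identity on a disc, so they all preserve orientation. Replacing $s$ by $\xi=\zeta_j(s)$ gives $\Lambda^j$.

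\emph{Property (R).} We drop the index from $\psi^j$, $F_j$ and $X_j$, and put $\xi_0=j+\frac12$. Take $L$ from (Q2), and let
\begin{gather*}
\Delta=\{L\le1\},\qquad Y=[\xi_0-\varepsilon,\xi_0+\varepsilon],\\
N=\Delta\times Y,\qquad S=\partial\Delta\times Y .
\end{gather*}
By compactness, for small $\varepsilon\in(0,\frac12)$ the function $L(Px)$ has negative derivative along the flow on $S$, and $L(Px)<1$ on $\cA\cap(V\times Y)$.

A forward orbit from $N$ therefore stays in $N$ as long as $\xi\in Y$. The backward orbit of $y\in N$ stays in $N$ if $y\in\cA$, in which case we put $\tau(y)=\infty$. Otherwise it crosses $S$ exactly once, at a time $-\tau(y)\le0$. By transversality, $\tau$ is continuous on $N\setminus\cA$ and tends to infinity at $\cA$. The product flow $\psi\times\gamma$ has the same properties, with $X\times Y$ in place of $N\cap\cA$. Hence the formula
\begin{equation}\label{eq:side}
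\Theta(\phi_\tau x)=(\psi_\tau\times\gamma_\tau)(x),\qquad x\in S,
\end{equation}
for $\tau\ge0$ with $\gamma_\tau\xi(x)\in Y$, defines a continuous bijection $N\setminus\cA\to(\Delta\setminus X)\times Y$ that preserves $\xi$.

We now define $\Theta$ on $N\cap\cA$. All rims are empty, so by Theorem~\ref{thm:hasse} each $z\in\Sigma_j\cap\cA$ is joined by one edge to $x_j^*$ and by one edge to $x_{j+1}^*$. The function $\xi$ maps the union of these two edges bijectively onto $[j,j+1]$. Each $y\in N\cap\cA$ lies on exactly one such union, and we denote the corresponding point $z$ by $z(y)$.

The point $z(y)$ is the only point of $\Sigma_j\cap\cA$ comparable to $y$. Indeed, distinct points of $\Sigma_j$ are incomparable by Corollary~\ref{cor:bd}. If $y\notin\Sigma_j$, an increasing arc between $y$ and a point of $\Sigma_j$ must follow the unique edge through $y$, and so it passes through $z(y)$.

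Put $\Theta(y)=(Pz(y),\xi(y))$. This is a bijection $N\cap\cA\to X\times Y$. To prove continuity on $N\cap\cA$, define $z(y)\in\Sigma_j$ for all $y\in N$ by the same formula. In~\eqref{eq:side}, the points $x$ and $z(x)$ lie on one vertical line. So for every $y\in N$ and all finite $t$ with $0\le t\le\tau(y)$, the points $\phi_{-t}y$ and $\phi_{-t}z(y)$ lie in $N$ and are ordered by $\preceq$. If $y_i\to y\in\cA$, then $\tau(y_i)\to\infty$. Any limit point of $z(y_i)$ therefore lies in $\Sigma_j\cap\cA$ and is comparable to $y$, so it equals $z(y)$.

Thus $\Theta$ is a homeomorphism of the compact set $N$. It is the identity on $S$ and on $\Delta\times\{\xi_0\}$, and it intertwines the two flows along orbit segments in $N$.

On the two fibers $\xi=\xi_0\pm\varepsilon$, extend $\Theta$ by the identity outside $\Delta$. Every orbit over $(j,j+1)\setminus\{\xi_0\}$ crosses exactly one of these fibers, exactly once. So the two fiber maps extend uniquely to a conjugacy over that set. It agrees with the previous definition on $N$, since orbits from $N\setminus\Sigma_j$ reach these fibers within $N$. Put $\Theta=\id$ on $\Sigma_j$.

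The resulting bijection commutes with the flows. It is continuous off $\Sigma_j$ and in the interior of $N$. Every point of $\Sigma_j$ flows into the interior of $N$, so $\Theta$ is continuous everywhere, and it is a homeomorphism by invariance of domain. Its fiber maps are isotopic to $\Theta_{\xi_0}=\id$, so they preserve orientation.
\end{proof}

Property (R) says that the entire region between two consecutive zero isostables is a direct product of the separatrix flow and a scalar flow. In particular, every continuous Koopman eigenfunction of $\psi^j$ extends to that region. In the bistable case, $\cA$ is the product $X_1\times[1,2]$ with each end collapsed to a point, and it carries the flow $\psi^1\times\gamma$.

\subsection{Topological Classification}
A layered flow is assembled from the products in (S) and (R) by transition maps. We now show that these maps carry no information beyond orientation.

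\begin{prop}\label{prop:glue}
Consider two layered flows with the same $k$, and conjugacies $H_j$ from $\psi^j$ to $\psi'^j$, $1\le j<k$. Suppose that the $H_j$ all preserve or all reverse orientation. Then there is a conjugacy $H$ of $V\times\R$ that preserves $\xi$ and equals $H_j$ on the fiber over $j+\frac12$.
\end{prop}
\begin{proof}
We first record a standard consequence of (Q3). For every orientation-preserving homeomorphism $\kappa$ of $V$ and every compact set $C$, some compactly supported homeomorphism agrees with $\kappa$ on $C$. This property is preserved by composition, so we may assume that $\kappa$ is the identity on a ball. Choose a compactly supported homeomorphism $r$ that maps $C$ into this ball. Then $\kappa r^{-1}\kappa^{-1}r$ has compact support and agrees with $\kappa$ on $C$.

Let $\rho$ be the identity or a linear reflection of $V$, according as the $H_j$ preserve or reverse orientation. The maps
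\begin{align*}
G^i&=(\Lambda'^i)^{-1}\circ(\rho\times\id)\circ\Lambda^i,\\
R^j&=(\Theta'^j)^{-1}\circ(H_j\times\id)\circ\Theta^j
\end{align*}
are conjugacies over $I_i$ and $(j,j+1)$, respectively. They preserve $\xi$, and all their fiber maps have the same orientation type. Put $H=G^i$ on the fiber over $i$, and $H=R^j$ on the fiber over $j+\frac12$. Put $H=G^1$ over $(-\infty,1)$ and $H=G^k$ over $(k,\infty)$.

It remains to define $H$ over each open interval $I$ between a half-integer $j+\frac12$ and an adjacent integer $i$. Fix $\xi_1\in I$ and a compact set $C$ such that $\Theta^j_{\xi_1}(C)$ is a neighborhood of $X_j$. Apply the first paragraph to $(G^i_{\xi_1})^{-1}R^j_{\xi_1}$. This gives a homeomorphism $H_{\xi_1}$ of $V$ that equals $R^j_{\xi_1}$ on $C$ and equals $G^i_{\xi_1}$ outside a compact set. It extends uniquely to a conjugacy $H$ over $I$. We check continuity at the two ends of $I$.

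In the coordinates $\Theta^j$, the orbit of $(u,\xi)$ meets the fiber over $\xi_1$ at $\psi^j_t(u)$, where $t\to+\infty$ as $\xi\to j+\frac12$. If $u$ stays in a bounded set and $\xi$ is close to $j+\frac12$, this point lies in $\Theta^j_{\xi_1}(C)$. So $H=R^j$ near every point of the fiber over $j+\frac12$.

In the coordinates $\Lambda^i$, the map $(G^i)^{-1}H$ commutes with $e^{-t}\times\gamma_t$, and its fiber map $\kappa$ at $\xi_1$ has compact support. Its fiber map at $\gamma_t\xi_1$ is $u\mapsto e^{-t}\kappa(e^tu)$, which tends uniformly to the identity as $t\to+\infty$. This gives continuity on the fiber over $i$.

Hence $H$ is a continuous bijection that commutes with the flows, and it is a homeomorphism by invariance of domain.
\end{proof}

\begin{thm}\label{thm:class}
Let two systems on $\R^n$ satisfy A1--A4, each with $k$ stable fixed points.

(i) Let $H_j$ be a conjugacy from $\psi^j$ to $\psi'^j$, for $1\le j<k$. The following are equivalent:
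\begin{itemize}
\item the $H_j$ all preserve or all reverse orientation;
\item there is a conjugacy $H$ of $\R^n$ with $H(\cB_j)=\cB'_j$ for all $j$, and $P\circ H=H_j\circ P$ on each $\Sigma_j$.
\end{itemize}
In this case $H$ can be chosen with $\xi'\circ H=\xi$, so that it maps isostables to isostables.

(ii) The systems are conjugate if and only if such a family $H_j$ exists, possibly after reversing the numbering of the separatrices of the second system.

(iii) If $k=2$, every conjugacy between the separatrices extends to $\R^n$. The systems are conjugate if and only if their separatrix flows are.
\end{thm}
\begin{proof}
(i) Propositions~\ref{prop:layered} and~\ref{prop:glue} construct $H$ with $\xi'\circ H=\xi$. Conversely, let $H$ be given. Use the coordinates $(u,\eta-\sigma_j(u))$ in its domain and $(u,\eta-\sigma'_j(u))$ in its range. Then $H$ preserves each of the two open half-spaces of $V\times\R$. So it preserves orientation exactly when its restriction $H_j$ to $V\times\{0\}$ does. Hence every $H_j$ has the orientation type of $H$.

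(ii) A conjugacy maps basins to basins and preserves their adjacency, so it keeps or reverses their numbering. The second case reduces to the first on replacing $f'(x)$ by $-f'(-x)$. This replacement preserves A1--A4, and it changes the orientation types of all the $H_j$ in the same way. Now apply (i).

(iii) With one separatrix, the orientation condition is void.
\end{proof}

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in $(-\frac14,\frac14)$.

\begin{cor}\label{cor:nf}
A system satisfying A1--A4 is conjugate on $\R^n$ to
\begin{equation}\label{eq:nf}
\begin{aligned}
\dot u&=\sum_{j=1}^{k-1}\chi(\xi-j-\tfrac12)F_j(u)-\sum_{j=1}^{k}\chi(\xi-j)\,u,\\
\dot\xi&=g(\xi),
\end{aligned}
\end{equation}
by a conjugacy whose last component is $\xi(x)$.
\end{cor}
\begin{proof}
Along a solution of~\eqref{eq:nf}, $\xi$ is monotone and the cutoffs have disjoint supports. So $u$ follows at most two complete flows in succession, at bounded rates, and~\eqref{eq:nf} defines a flow $\Phi$.

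Near the fiber over each zero of $g$, the flow $\Phi$ coincides with the product flow $\Pi$ required in Definition~\ref{def:layered}. The maps $\Pi_t\circ\Phi_{-t}$ are locally eventually constant, as $t\to+\infty$ in case (R) and as $t\to-\infty$ in case (S). Their limits are trivializations, so $\Phi$ is layered. Apply Propositions~\ref{prop:layered} and~\ref{prop:glue} with $H_j=\id$.
\end{proof}

The separatrices of one system are dynamically independent. The next statement repeats the construction of Smale~\cite{smale} and Enciso~\cite{enciso} with several hyperplanes.

\begin{prop}\label{prop:real}
Let $F_1,\dots,F_{k-1}$ be $C^1$ vector fields on $V$ that equal $-u$ outside a compact set. They generate the separatrix flows of some system satisfying A1--A4.
\end{prop}
\begin{proof}
For widely spaced numbers $c_1<\dots<c_{k-1}$, put
\[
f(u+\eta\bfone)=-u+\sum_j\chi(\eta-c_j)\bigl(F_j(u)+u\bigr)+g_0(\eta)\bfone .
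\]
Each off-diagonal entry of $J$ is $(1+\frac{dg_0}{d\eta})/n$ plus a term that vanishes unless $|\eta-c_j|\le\frac14$ for some $j$. This term is bounded by a constant $M>0$ that does not depend on the $c_j$.

Choose a smooth $g_0$ equal to $nM(\eta-c_j)$ on these intervals. Let its slope be at least $-\frac12$ everywhere, and equal to $-\frac12$ for large $|\eta|$. Let it have exactly one zero, an attracting one, in each complementary interval. This is possible if the $c_j$ are far enough apart.

Then $f$ is globally Lipschitz and the off-diagonal entries of $J$ are positive, which gives A1. The equations $\dot\eta=g_0(\eta)$ and $\dot u=-u+O(1)$ give A2. Off the hyperplanes $\eta=c_j$, the coordinate $\eta$ tends to an attracting zero of $g_0$ and $u$ tends to $0$. This gives A3--A4, and $\dot u=F_j(u)$ on $\eta=c_j$.
\end{proof}

\section{Examples}\label{s:ex}
\subsection{Two Tristable Systems That Differ by Orientation}
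Let $n=3$, and define $F^\pm$ in polar coordinates on the plane $V$ by
\[
\dot r=r\beta(r),\qquad \dot\theta=\pm\omega(r).
\]
Here $\beta$ is smooth, constant near $0$, positive for $r<1$, negative for $r>1$, and equal to $-1$ for large $r$. The smooth function $\omega$ has compact support in $(0,\infty)$, and $\omega(1)=1$. Proposition~\ref{prop:real} gives two tristable systems with separatrix fields $(F^+,F^+)$ and $(F^+,F^-)$.

All four separatrix flows are conjugate, since a reflection exchanges $F^+$ and $F^-$. By Theorem~\ref{thm:hasse}(iii), the two global attractors are conjugate as well. However, the unit circle is the only nonconstant periodic orbit of $F^\pm$, and a conjugacy preserves the direction of motion along it. So every self-conjugacy of $F^+$ preserves the orientation of the plane, and every conjugacy from $F^+$ to $F^-$ reverses it. By Theorem~\ref{thm:class}(ii), the two systems are not conjugate.

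\subsection{Strong Monotonicity Is Not Enough}
Let $\mu(r)=r^3(1-r^2)/(1+r^4)$, and consider
\begin{equation}\label{eq:planar}
\begin{aligned}
\dot x_1&=\mu(x_1)+c(x_2-x_1),\\
\dot x_2&=\mu(x_2)+c(x_1-x_2),
\end{aligned}
\end{equation}
with either $c(r)=r$ or $c(r)=r^3/(1+r^2)$. Both systems are analytic and globally Lipschitz. Both are strongly monotone, because $c$ is strictly increasing. The first satisfies A1. The second violates it only in that $J$ is reducible on the diagonal.

On the diagonal we have $\dot r=\mu(r)$. Comparison with these solutions gives A2, and shows that $\pm\bfone$ are stable and that $\bfone$ attracts every $x\succ0$. The antidiagonal is also invariant, with $\dot r=\mu(r)-c(2r)$. This expression is odd, and it is negative for $r>0$, so both antidiagonal flows are conjugate to $\dot r=-r$.

Let $x_1+x_2>0$. Then $x$ lies above a point of the antidiagonal, so its $\omega$-limit set lies in $\Rnn^2$. The trajectory cannot tend to $0$, because $\mu$ is odd and strictly increasing near $0$, so that $x_1+x_2$ grows there. Hence it tends to $\bfone$. By symmetry, both systems are bistable, with the antidiagonal as separatrix.

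For the first coupling, the global attractor is an arc by Theorem~\ref{thm:hasse}. Note that the separatrix is not normally hyperbolic here, since $J(0)$ has eigenvalues $0$ and $-2$.

For the second coupling, put $m=(x_1+x_2)/2$ and $d=(x_1-x_2)/2$. In the sector $|d|\le m/3$ we have
\[
\dot m=m^3+3md^2+O(m^5),\quad \dot d=3m^2d-7d^3+O(m^5).
\]
On the two sides of the sector, the derivative of $|d|-m/3$ is $\frac{8}{27}m^3+O(m^5)$. So for small $m_0$ the triangle $|d|\le m/3\le m_0/3$ is backward invariant, and the global attractor has interior points. The two systems are therefore not conjugate, although their separatrix flows are.

\subsection{Toggle Switches}
Consider a ring $\dot x_i=r_i(x_{i-1})-d_ix_i$ of an even number of genes, with $d_i>0$. Let each $r_i$ be $C^1$ on $(0,\infty)$, with negative derivative and values in $[\alpha_i,\beta_i]\subset(0,\infty)$. The toggle switch of~\cite{sm} with positive parameters is the case $n=2$. All trajectories approach the box $\prod_i[\alpha_i/d_i,\beta_i/d_i]$.

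Without changing the vector field near this box, we can replace each $r_i$ by a $C^1$ function on $\R$ with the same bounds and a bounded negative derivative. After a change of sign in every second coordinate, A1--A2 hold. Whenever the modified ring is bistable, Corollary~\ref{cor:nf} describes the original model near the box, including at parameter values where its fixed points are degenerate.

\section{Conclusion}\label{s:conc}
We have studied complete, dissipative, irreducible cooperative systems with finitely many stable fixed points whose basins have dense union. When no three basins meet, their isostables join into one scalar coordinate on the whole state space. The system is then determined up to conjugacy by its separatrix flows and their relative orientations. In the bistable case the separatrix flow alone suffices, so the construction of Smale and Enciso shows the general form of such a system.

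The classification is topological, and does not record the eigenvalues at the stable fixed points. When three basins meet, the scalar coordinate does not exist. In that case we have reconstructed the global attractor from the ordered set $Z$, but we have not classified the flow on all of $\R^n$.

\end{document}
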